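# Boundary control of reaction–diffusion PDEs under timing errors: the asymptotically exact jitter margin and the limit of event-triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how rarely the Dirichlet input of a 1-D constant-parameter reaction–diffusion PDE can be updated when the update times are inexact. All causal zero-order-hold controllers are admitted. They measure the state exactly and learn each update time when it occurs. For a period $T$ and a prescribed decay rate, the largest jitter that some controller tolerates is $T/I$, where $I$ is an explicit integral, up to a relative error $O(1/(HT))$ for large $HT$. Here $H$ is a sum over the modes that decay too slowly. The constants are absolute, so the formula is uniform in the number of these modes. We then prove that, for large $H\tau$, no event-triggered controller with dwell-time $\tau$ tolerates a relative latency above $C(H\tau)^4e^{-H\tau/2}$. The exponent $1/2$ is optimal. For a fixed plant, bounded periods and vanishing relative jitter, we deduce the asymptotically optimal decay rate.

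## 1. Introduction

A digital boundary controller holds its output between updates. For parabolic PDEs, stabilizing feedbacks are known to survive this under sufficiently fast sampling [10, 12, 15]. Event-triggered control seeks to update less often by letting the state determine the update times.

Espitia, Karafyllis and Krstic [9] designed an event-triggered backstepping controller for the reaction–diffusion equation, and proved a uniform dwell-time and exponential stability. They point out that it is unclear how fast one must sample to keep stability and convergence, and they leave the connection with periodic schemes open. In their example the certified period is about $10^{-6}$, while the observed inter-event times are about $10^{-1.7}$. Later designs add observers [19] and lengthen the inter-event times [18]. These are sufficient conditions for particular schemes. The abstract theory in [3] also gives an example in which no trigger yields both a uniform dwell-time and bounded trajectories.

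We ask what is possible over all controllers. With a perfect clock there is no limit: every decay rate can be obtained with every period (Proposition 1). A limit appears as soon as the update times are uncertain.

For finite-dimensional plants, sufficient conditions for tolerating jitter are given in [6, 11, 20]. Limits in terms of the unstable poles are known for finite data rates [17], for fading channels [8], and for the delay margin of linear time-invariant controllers [16]. Event timing can carry information [14], although it cannot improve the $\ell_2$ gain in the setting of [1]. To our knowledge, none of these results gives the timing error that can be tolerated over all controllers. For a PDE, such a result should also be uniform in the number of relevant modes, which grows with the reaction coefficient and with the required decay rate.

Let $\theta$ be the diffusivity, $\lambda$ the reaction coefficient and $\sigma\ge0$ the required rate. Let $\mu_1\ge\dots\ge\mu_N$ be the positive numbers among $\sigma$ and $\lambda+\sigma-\theta\pi^2n^2$, $n\ge1$, and put $H=\mu_2+\dots+\mu_N$. For controllers that know the state and the past update times, our contributions are the following.

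- For large $HT$, the largest tolerable jitter around a period $T$ is
$$\Big(1+O\big(\tfrac1{HT}\big)\Big)\,T\Big/\int_0^1\prod_{n=1}^N\frac{1+xe^{-\mu_nT}}{e^{-\mu_nT}+x}\,dx ,$$
with absolute constants (Theorem 1).
- For large $H\tau$, an event-triggered controller with dwell-time $\tau$ tolerates a latency of at most $C\tau(H\tau)^4e^{-H\tau/2}$ (Theorem 2). The exponent $1/2$ is optimal (Proposition 2).
- Suppose that $\lambda\ge0$ and $\lambda+\sigma\ge5\pi^2\theta$. As the relative timing error $\rho$ tends to zero, the best period is asymptotic to $\ln(1/\rho)/H$. Event-triggering improves on it by a factor of at most $2+o(1)$, and the constant $2$ is optimal (Corollary 1).

The proofs build on three classical ideas: robust stabilization by $\mathcal H^\infty$ interpolation [13], mean-square obstructions caused by multiplicative noise [2, 8], and comparison of zeros in Descartes systems [4, 21]. A contour identity on the slit disc connects them and makes the bounds match.

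Section 2 states the problem and reduces it to interpolation. Section 3 contains the main results. Section 4 evaluates them on examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the norm of $L^2(0,1)$, and $u[t]$ is the profile of $u$ at time $t$. The Hardy spaces of the unit disc are $\mathcal H^p$, with norms $\|\cdot\|_p$ taken for normalized arc length. Powers and logarithms of $\zeta$ are principal branches. The letter $C$ denotes absolute constants, and $K$ denotes constants that may depend on the parameters. Both may change from line to line. Except in Proposition 2, "large" means larger than an absolute constant.

## 2. Preliminaries and problem description

For $\theta>0$ and $\lambda\in\mathbb R$, consider
$$u_t=\theta u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=U(t),\qquad u[0]=u_0\in L^2(0,1),\tag{1}$$
where $U(t)=U_j$ on $[t_j,t_{j+1})$ and $t_0=0$.

### 2.1 Controllers and timing errors

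**Definition 1 (periodic control with jitter).** Let $0\le\delta<T/2$. A schedule is admissible if $|t_j-jT|\le\delta$ for all $j\ge1$. A controller is any rule that gives $U_j$ as a function of $(u_0,t_1,\dots,t_j)$.

**Definition 2 (event-triggered control with latency).** Let $\tau>0$ and $\delta\ge0$. A controller with dwell-time $\tau$ is any rule that gives $U_j$ and a request time $t^{\rm req}_{j+1}\in[t_j+\tau,\infty]$ as functions of $(u_0,t_1,\dots,t_j)$. A schedule is admissible if $t_{j+1}\in[t^{\rm req}_{j+1},t^{\rm req}_{j+1}+\delta]$. An infinite request time means that no further update occurs.

The data $(u_0,t_1,\dots,t_j)$ determine the solution until the next update. The definitions therefore include nonlinear and dynamic feedbacks, as well as triggers that monitor the state continuously, such as that of [9].

A controller *achieves the rate* $\sigma\ge0$ if there are $M>0$ and $\sigma'>\sigma$ such that
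$$\|u[t]\|+|U(t)|\le Me^{-\sigma't}\|u_0\|,\qquad t\ge0,\tag{2}$$
for every $u_0$ and every admissible schedule. The case $\sigma=0$ is exponential stabilization. The *jitter margin* $\delta^*(T,\sigma)$ is the supremum of the $\delta$ for which some controller in Definition 1 achieves $\sigma$.

### 2.2 Well-posedness and reduction to interpolation

Admissible schedules have gaps bounded below. Hence (1) has a unique solution in $C^0(\mathbb R_+;L^2(0,1))$ that is classical between updates [12, Corollary 2.2]. Set
$$\phi_n(x)=\sqrt2\sin(n\pi x),\qquad p_n=\lambda-\theta\pi^2n^2,\qquad z_n(t)=\frac{-1}{\theta\phi_n'(1)}\int_0^1u(t,x)\phi_n(x)\,dx .$$
Integration by parts and Parseval's identity give
$$\dot z_n=p_nz_n+U,\qquad \|u[t]\|^2=2\theta^2\pi^2\sum_n n^2z_n(t)^2 .\tag{3}$$

As in the introduction, $\mu_1\ge\dots\ge\mu_N$ are the positive members of the list $\sigma,\,p_1+\sigma,\,p_2+\sigma,\dots$, and $H=\mu_2+\dots+\mu_N$. The member $\sigma$ accounts for the hold, whose value must decay too. A value is repeated only if some $p_n=0$, and then it occurs twice.

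With $U_{-1}=0$, define the weighted jumps and their transform by
$$c_j=e^{\sigma t_j}(U_j-U_{j-1}),\qquad \Phi(s)=\sum_{j\ge0}c_je^{-st_j}.$$
Consider the conditions
$$\Phi(\sigma)=0,\qquad \Phi(p_n+\sigma)=-p_nz_n(0)\ \text{ if }0\ne p_n>-\sigma,\qquad \Phi'(\sigma)=-z_n(0)\ \text{ if }p_n=0,\tag{4}$$
where those at $s=\sigma$ are omitted when $\sigma=0$. These are $N$ Hermite conditions at the points $\mu_n$. Their right-hand sides do not depend on the schedule.

**Lemma 1.**

(i) *If (2) holds, then $|c_j|\le2Me^{-(\sigma'-\sigma)t_j}\|u_0\|$ and (4) holds. If also $N\ge2$ and $u_0=\phi_1$, then $c_j\ne0$ for some $j\ge1$.*

(ii) *Let $\sigma>0$ and $p_n\ne-\sigma$ for all $n$. If $|c_j|\le K\|u_0\|$ for all $j$ and (4) holds, then $\|u[t]\|+|U(t)|\le Ke^{-\sigma t}\|u_0\|$, uniformly over admissible schedules.*

*Proof.* (i) The bound on $c_j$ is immediate. If $\hat U$ is the Laplace transform of $U$, then $\Phi(s)=(s-\sigma)\hat U(s-\sigma)$. For $p_n>-\sigma$ we have $e^{-p_nt}z_n(t)\to0$, so $\hat U(p_n)=-z_n(0)$. This gives (4).

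If $c_j=0$ for all $j\ge1$, then $U$ is constant, hence zero, and $z_1(t)=e^{p_1t}z_1(0)$. This contradicts (2) for $u_0=\phi_1$, because $N\ge2$ implies $p_1>-\sigma$.

(ii) Since $\Phi(\sigma)=0$, we have $U(t)=-\sum_{t_j>t}c_je^{-\sigma t_j}$. Thus $|U(t)|\le Ke^{-\sigma t}\|u_0\|$. For $p_n>-\sigma$, (4) gives $z_n(t)=-\int_t^\infty e^{p_n(t-s)}U(s)\,ds$. For the other modes we integrate (3) forward. In both cases
$$|z_n(t)|\le e^{-\sigma t}\big(|z_n(0)|+K\|u_0\|/|p_n+\sigma|\big).$$
The claim follows from (3) and $\sum n^2|p_n+\sigma|^{-2}<\infty$. ∎

## 3. Limits on sampling and main results

Put $q_n=\mu_nT$, $Q=q_1+\dots+q_N$ and $R=Q-q_1=HT$. Define
$$B(\zeta)=\prod_{n=1}^N\frac{e^{-q_n}-\zeta}{1-e^{-q_n}\zeta},\qquad w(x)=\frac1{B(-x)},\qquad I=\int_0^1w(x)\,dx .\tag{5}$$
On the unit circle $|B|=1$. On $[0,1]$ the function $w$ decreases from $e^Q$ to $1$.

For functions holomorphic near the zeros of $B$, write $f\equiv g$ if $(f-g)/B$ is holomorphic there. Let $\Lambda(f)$ be the sum of the residues of $f/B$ at these zeros. Then $f\equiv g$ implies $\Lambda(f)=\Lambda(g)$.

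### 3.1 A contour identity

In the variable $\zeta=e^{-sT}$, displacing an update by a fraction $t$ of the period multiplies its term in $\Phi$ by $\zeta^t$. The next lemma isolates the contribution of the branch cut of this factor.

**Lemma 2.** *For any positive numbers $q_n$, any $t>-1$ and any $f$ holomorphic near the closed unit disc,*
$$\Lambda(\zeta^tf)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(t+1)\omega}\,\frac{f(e^{i\omega})}{B(e^{i\omega})}\,d\omega+\frac{\sin\pi t}{\pi}\int_0^1x^tf(-x)w(x)\,dx .\tag{6}$$

*Proof.* Apply the residue theorem in the disc slit along $[-1,0]$. On the two sides of the slit, $\zeta^t=x^te^{\pm i\pi t}$. A small circle around the origin contributes nothing in the limit, since $t>-1$. ∎

The next lemma shows that $w/I$ concentrates at $x=0$, uniformly in $N$.

**Lemma 3.** *For $N\ge1$,*
$$\frac{e^R}{2+2R}\le I\le(1+q_1)e^R,\qquad w(x)\le e^{Q\frac{1-x}{1+x}}\le x^{-Q/2}.\tag{7}$$
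*If $R$ is large and $|t|\le4/I$, then*
$$|B'(0)|+\frac1I\left[1+w(\tfrac12)+\int_0^1\Big(|x^t-1|+\frac{x^{1+t}}{\sqrt{1-x^2}}\Big)w\,dx\right]\le\frac CR .\tag{8}$$

*Proof.* Write $w=\prod f_{q_n}$, where $f_q(x)=(1+xe^{-q})/(e^{-q}+x)$. Direct computation on $[0,1]$ gives
$$\tfrac12\min(e^q,\tfrac1x)\le f_q\le\min(e^q,\tfrac1x),\qquad \partial_q\ln f_q=\frac{1-x^2}{1+x^2+2x\cosh q},\qquad -\partial_x\ln f_q\le2\sinh q .$$
The first relation gives the upper bound on $I$. By the second, $\ln f_q$ is concave in $q\ge0$, and it vanishes at $q=0$. This gives the bounds on $w$, and also $f_qf_{q'}\ge f_{q+q'}$.

Let $\beta=\sum2\sinh q_n$, so that $\beta\le e^{q_1}(1+2R)$. The third relation gives $w\ge e^{Q-\beta x}$. Hence
$$I\ge e^Q/(1+\beta),\tag{9}$$
which completes (7). Moreover, $|B'(0)|=\beta e^{-Q}\le(1+2R)e^{-R}$.

We next check that $(1+Q)/I\le C/R$. If $q_1\le R$, this follows from (7). If $q_1>R$, integrating $w\ge f_{q_1}f_R$ over $[0,e^{-R}]$ gives $I\ge\frac14e^R(1+q_1-R)$, which again suffices. In particular $|t|(1+Q)\le C/R$. Splitting the integral at $x=e^{-Q}$ and using $w\le e^Q$, we obtain
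$$\int_0^1|x^t-1|\,w\,dx\le\Big(\frac{e^{|t|Q}}{1-|t|}-1\Big)+\big(e^{|t|Q}-1\big)I\le\frac{CI}R .$$

Finally, put $y=(1-x)/(1+x)$. Then $\ln w=2\sum\operatorname{artanh}\big(y\tanh\frac{q_n}2\big)$ is convex in $y$ and vanishes at $y=0$. Let $\ell=\ln I\ge R/2$ and $x_1=1/\ell$, and let $y_1$ correspond to $x_1$. Since $w$ decreases, $w(x_1)\le\ell I$. For $x\ge x_1$ we have $1-y/y_1\ge(x-x_1)/2$, so convexity gives
$$w(x)\le(\ell I)^{y/y_1}\le2\ell I\,e^{-\ell x/2}.$$
Thus $w(\frac12)$ and $\int_0^1x(1-x^2)^{-1/2}w\,dx$ are both at most $CI/\ell$. The inequality $x^{1+t}\le x+|t|(1-x)$ completes (8). ∎

### 3.2 The jitter margin

We use three standard facts [7, Chapters 3 and 8]. The first is the duality formula
$$\min\{\|g\|_\infty:\ g\in\mathcal H^\infty,\ g\equiv\varphi\}=\sup\{|\Lambda(\varphi f)|:\ f\text{ a polynomial},\ \|f\|_1\le1\}.\tag{10}$$
The others are $|f(\zeta)|\le\|f\|_1/(1-|\zeta|^2)$ and the Fejér–Riesz inequality $\int_{-1}^1|f|\le\pi\|f\|_1$.

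**Proposition 1.** *Let $\rho=\delta/T$. If*
$$\gamma:=\rho e^{\pi\rho}\left[\pi+\int_0^{1/2}\frac{x^{-\rho}w(x)}{1-x^2}\,dx+2^\rho\pi\,w(\tfrac12)\right]<1,\tag{11}$$
*then a controller that is linear in $u_0$ achieves $\sigma$ with period $T$ and jitter $\delta$. In particular, $\delta^*\ge Te^{-Q}/12$ for all values of the parameters.*

*Proof.* The number $\gamma$ is continuous in $\sigma$, because a factor of $w$ with $q_n=0$ equals $1$. Increase $\sigma$ slightly, so that (11) persists, $\sigma>0$, and $p_n\ne-\sigma$ for all $n$. It is then enough to meet the hypotheses of Lemma 1(ii).

Differentiating (6) $k\ge1$ times at $t=0$ gives
$$|\Lambda(f\log^k\zeta)|\le\pi^k\|f\|_1+\int_0^1\chi_k(x)\,|f(-x)|\,w\,dx,\qquad \chi_k(x)=k(\pi+|\ln x|)^{k-1}.$$
Here we used $|\operatorname{Im}(\ln x+i\pi)^k|\le\pi\chi_k(x)$. Apply the pointwise bound on $[0,\frac12]$ and the Fejér–Riesz inequality on $[\frac12,1]$. By (10), there is $g_k\equiv\log^k\zeta$ with
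$$\|g_k\|_\infty\le\pi^k+\int_0^{1/2}\frac{\chi_kw}{1-x^2}\,dx+\pi\chi_k(\tfrac12)w(\tfrac12).$$
Averaging $g_k$ with $\overline{g_k(\bar\zeta)}$ makes its coefficients real. Summation gives $\sum_{k\ge1}\rho^k\|g_k\|_\infty/k!\le\gamma$.

Write $t_j=(j+\rho\varepsilon_j)T$ with $|\varepsilon_j|\le1$. Define an operator on $\mathcal H^2$ by
$$\mathcal G\Big(\sum_jc_j\zeta^j\Big)=\sum_{k\ge1}\frac{\rho^k}{k!}\,g_k(\zeta)\sum_j\varepsilon_j^kc_j\zeta^j .$$
Its norm is at most $\gamma$.

Conditions (4) say that $\sum c_j\zeta^{t_j/T}\equiv Y$, where $Y$ is a real polynomial, linear in $u_0$, with $\|Y\|_2\le K\|u_0\|$. Choose the jumps by
$$\sum_jc_j\zeta^j=(1+\mathcal G)^{-1}Y .$$
The matrix of $\mathcal G$ is lower triangular, and its $j$-th column depends only on $\varepsilon_j$. Hence $c_j$ depends only on $u_0,t_1,\dots,t_j$, as Definition 1 requires. Also $|c_j|\le\|Y\|_2/(1-\gamma)$, and
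$$Y\equiv\sum_jc_j\zeta^j\sum_{k\ge0}\frac{(\rho\varepsilon_j\log\zeta)^k}{k!}=\sum_jc_j\zeta^{t_j/T},$$
all series converging uniformly near the zeros of $B$. So Lemma 1(ii) applies.

Finally, $w\le e^Q$ gives $\gamma\le10\rho e^Q$ whenever $\rho\le1/12$. This proves the last claim. ∎

The first main result shows that, asymptotically, no controller does better.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $\theta>0$, $\lambda\in\mathbb R$, $\sigma\ge0$ and $T>0$ with $HT\ge C_0$,*
$$\left|\frac{\delta^*(T,\sigma)\,I}{T}-1\right|\le\frac{C_0}{HT}.\tag{12}$$

*Proof.* For $\rho\le1/I$, (8) gives $\gamma\le\rho I(1+C/R)$. Proposition 1 then yields the lower bound on $\delta^*$. We prove the upper bound in two steps.

*Step 1: an interpolation inequality.* Let $1\le\rho I\le2$. Let $F$ and $G$ be holomorphic near the closed disc, with real coefficients and $\zeta^{2\rho}F\equiv G$. Define $m,S\ge0$ by
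$$m^2=F(0)^2+G(0)^2,\qquad S^2=\|F-F(0)\|_2^2+\|G-G(0)\|_2^2 .$$
Applying (6) to both sides of $\Lambda(\zeta^{2\rho}F)=\Lambda(G)$ gives
$$\frac{\sin2\pi\rho}{\pi}\int_0^1x^{2\rho}F(-x)w\,dx=\frac1{2\pi}\int_{-\pi}^\pi e^{i\omega}\big(G-e^{2i\rho\omega}F\big)\overline B\,d\omega .\tag{13}$$
With $D=G-F$, the modulus of the right-hand side is at most
$$\|D-D(0)\|_2+|D(0)|\,|B'(0)|+2\pi\rho\|F\|_2\le\sqrt2\,S+C(S+m)/R .$$
For the left-hand side, the Cauchy–Schwarz inequality gives
$$|x^tF(-x)-F(0)|\le m\,|x^t-1|+S\,\frac{x^{1+t}}{\sqrt{1-x^2}} .$$
By (8) with $t=2\rho$, that side differs from $2\rho IF(0)$ by at most $C(S+m)/R$. Therefore
$$2\rho I\,|F(0)|\le\sqrt2\,S+C(S+m)/R .$$
The relation $\zeta^{-2\rho}G\equiv F$ gives the same bound for $G(0)$, using $t=-2\rho$. Since $\max(|F(0)|,|G(0)|)\ge m/\sqrt2$, there is an absolute constant $C'$ with
$$(\rho I-C'/R)\,m\le(1+C'/R)\,S .$$
Fix $\rho=(1+3C'/R)/I$. For large $R$ we have $\rho I\le2$ and $\rho<1/2$. Then, for some $\kappa>1$ independent of $F$ and $G$,
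$$S\ge\kappa m .\tag{14}$$

*Step 2: random schedules.* Suppose that a controller achieves $\sigma$ with jitter $\rho T$. Take $u_0=\phi_1$ and $t_j=(j+\rho\varepsilon_j)T$ for $j\ge1$, where the $\varepsilon_j$ are independent fair signs.

Let $c_j^\pm$ be the value of $c_j$ when $\varepsilon_j=\pm1$. It is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. By Lemma 1(i), it decays geometrically in $j$, uniformly in the signs. In the variable $\zeta$,
$$\Phi=c_0+\sum_{j\ge1}\zeta^{j-\rho}\Big(\frac{1+\varepsilon_j}2\,c_j^+\zeta^{2\rho}+\frac{1-\varepsilon_j}2\,c_j^-\Big).$$

Define $\partial_kX=\mathbb E[\varepsilon_kX\mid\varepsilon_1,\dots,\varepsilon_{k-1}]$ for $k\ge1$. The data in (4) are not random, so $\partial_k\Phi\equiv0$. On the other hand, $2\zeta^{\rho-k}\partial_k\Phi=\zeta^{2\rho}F_k-G_k$, where
$$F_k=c_k^++\sum_{j>k}(\partial_kc_j^+)\zeta^{j-k},\qquad G_k=c_k^--\sum_{j>k}(\partial_kc_j^-)\zeta^{j-k}.$$
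Thus (14) applies to every pair $(F_k,G_k)$. Denote the corresponding quantities by $m_k$ and $S_k$.

The variables $\varepsilon_k\partial_kX$ are the martingale differences of $X$. They are orthogonal, so $\sum_k\mathbb E(\partial_kX)^2\le\mathbb EX^2$. Taking $X=c_j^\pm$ and summing over $j$, we get
$$\kappa^2\sum_{k\ge1}\mathbb E\,m_k^2\le\sum_{k\ge1}\mathbb E\,S_k^2\le\sum_{j\ge1}\mathbb E\,m_j^2<\infty .$$
Since $\kappa>1$, all the $c_j^\pm$ vanish. This contradicts Lemma 1(i). A controller that tolerates some jitter tolerates every smaller one, so $\delta^*\le\rho T$. ∎

**Remark 1.** The obstruction uses only the two displacements $\pm\delta$. It holds although the controller observes each displacement before choosing the new input value.

### 3.3 The limit of event-triggering

An event-triggered controller reacts to a late update by moving its later updates, so the power series structure is lost. The following lemma replaces it. Bounds of this kind for integer exponents appear in [5]. Here only a lower bound on the exponents is assumed.

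**Lemma 4.** *Let $r_1<r_2<\cdots$ satisfy $r_m\ge m$, and let $|b_m|\le\Gamma r_m$. Suppose that $\Psi(s)=1+\sum_mb_me^{-r_ms}$ vanishes at $N$ distinct positive points whose sum $L$ is large. Then $e^L\le C\,\Gamma L^4$.*

*Proof.* Let $\epsilon=1/L$. Multiply the $r_m$ by $1+\epsilon$ and divide the zeros by $1+\epsilon$. Now $r_m\ge m+\epsilon$, and the zeros $q_n$ have sum $Q\in[L-1,L]$. Form $B$, $w$ and $\Lambda$ from these $q_n$.

Let $\mathcal E$ be the real span of the functions $e^{-q_nt}$. By Rolle's theorem, a nonzero element of $\mathcal E$ has at most $N-1$ real zeros, counted with multiplicity. By hypothesis,
$$P(0)+\sum_mb_mP(r_m)=0\qquad\text{for all }P\in\mathcal E .\tag{15}$$

*Step 1: a test function.* Let $\psi(\zeta)=(1-\zeta^2)^6$ and $P(t)=-\Lambda(\zeta^{t-1}\psi)$. Then $P\in\mathcal E$. For $t>0$, (6) gives $P(t)=\frac{\sin\pi t}\pi J(t)-A(t)$, where
$$J(t)=\int_0^1x^{t-1}(1-x^2)^6w\,dx,\qquad A(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{it\omega}\,\frac{\psi}{B}(e^{i\omega})\,d\omega .$$
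Clearly $|A|\le64$. Letting $t\downarrow0$ gives $P(0)\ge e^Q-64>0$.

Write $B(e^{i\omega})=e^{i\vartheta(\omega)}$. Then
$$\vartheta'(\omega)=\sum_n\frac{1-e^{-2q_n}}{|1-e^{-q_n+i\omega}|^2},\qquad |1-e^{-q_n+i\omega}|\ge\frac{|\omega|}\pi .$$
For $1\le k\le3$ it follows that $|\vartheta^{(k)}|\le CL|\omega|^{-k-1}$. Hence the $k$-th derivative of $1/B$ with respect to $\omega$ is at most $CL^k|\omega|^{-2k}$ in modulus. The factor $\psi$ vanishes to order six at $\omega=0$ and $\omega=\pm\pi$. Three integrations by parts therefore give $|A(t)|\le CL^3t^{-3}$.

The function $J$ decreases. By (7), $w\le x^{-L/2}$, so $J(t)\le Ct^{-3}$ for $t\ge L$. Let $\nu\ge1$ be the least integer with $\frac{\sin\pi\epsilon}\pi J(\nu+\epsilon)\le64$. Then $J\le CL$ on $[\nu+\epsilon,\infty)$. Treating $t\le L$ and $t\ge L$ separately, we obtain
$$|P(t)|\le CL^4t^{-3}\qquad\text{for }t\ge r_\nu .\tag{16}$$
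For $1\le m<\nu$, the number $P(m+\epsilon)$ has sign $(-1)^m$. So $P$ has zeros $0<s_1<\dots<s_{\nu-1}$ with $s_m<m+\epsilon\le r_m$. In particular $\nu\le N$.

*Step 2: moving the zeros.* We now move each $s_m$ to $r_m$, keeping $P(0)$ and (16). Fix $r>r_\nu$. Among the elements of $\mathcal E$ that take the value $P(0)$ at $0$ and vanish at all $s_m$, choose one that minimizes the maximum of $t^3|\cdot|$ on $[r_\nu,r]$.

The admissible variations form a space of dimension $N-\nu$. Its nonzero elements have at most $N-\nu-1$ zeros in that interval. By Chebyshev's alternation theorem [4, Chapter 3], the minimizer takes alternating signs at $N-\nu+1$ points. It thus has $N-\nu$ zeros beyond $r_\nu$, and $N-1$ simple zeros in total. (If $\nu=N$, there is nothing to choose.)

Move $s_m$ to $r_m$ for $m=\nu-1,\dots,1$, in this order, keeping the value at $0$ and the other $N-2$ zeros. Let $P_1$ and $P_2$ be the elements of $\mathcal E$ before and after one move.

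- They have the same sign beyond $r_m$, since they have then crossed equally many simple zeros.
- Their difference vanishes at $0$ and at the $N-2$ common zeros. These zeros are therefore simple, and it has no others.
- At $r_m$ we have $P_1-P_2=P_1\ne0$. So $P_1-P_2$ also has the sign of $P_1$ beyond $r_m$.

Hence $|P_2|\le|P_1|$ beyond $r_m$. After all the moves, (16) still holds on $[r_\nu,r]$.

Let $r\to\infty$ and take a convergent subsequence in the finite-dimensional space $\mathcal E$. The limit equals $P(0)$ at $0$, vanishes at $r_1,\dots,r_{\nu-1}$, and satisfies (16). Inserting it in (15) gives
$$e^{L-1}-64\le C\,\Gamma L^4\sum_m r_m^{-2}\le C\,\Gamma L^4 .\qquad∎$$

**Theorem 2.** *There is an absolute constant $C_1$ with the following property, for all $\theta>0$, $\lambda\in\mathbb R$ and $\sigma\ge0$. If an event-triggered controller with dwell-time $\tau$ achieves $\sigma$ under latency $\delta$, and $H\tau\ge C_1$, then*
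$$\delta\le C_1\,\tau\,(H\tau)^4e^{-H\tau/2}.\tag{17}$$

*Proof.* Assume $\delta>0$, and put $R=H\tau$ and $\rho=\min(\delta/\tau,1/R)$. Take $u_0=\phi_1$ and consider the schedules in which every latency is $0$ or $\rho\tau$. Let $\bar c$ be the supremum of $|c_j|$ over these schedules and over $j\ge1$. By Lemma 1(i), $0<\bar c<\infty$.

Choose a schedule and an index $k\ge1$ with $|c_k|\ge\bar c/2$. Choose a second schedule, marked by tildes, that agrees with the first before update $k$ and has the other latency there. Then $|\tilde t_k-t_k|=\rho\tau$.

By (4), the function $e^{s\tilde t_k}(\Phi-\tilde\Phi)(s)$ vanishes at $\mu_1,\dots,\mu_N$, with multiplicity. No value in this list occurs more than twice. By Rolle's theorem, the derivative has $N-1$ distinct zeros, one in each interval $[\mu_{n+1},\mu_n]$. Their sum is at least $H$.

The terms with index below $k$ cancel in $\Phi-\tilde\Phi$, and differentiation removes $\tilde c_k$. Dividing the derivative by $(\tilde t_k-t_k)c_ke^{s(\tilde t_k-t_k)}$ gives
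$$\Psi(s)=1+\sum_mb_me^{-r_ms}.$$
Here $t_k+r_1<t_k+r_2<\cdots$ are the update times of index above $k$ in the two schedules. If they are finitely many, we add zero terms with large exponents.

Among the first $m$ of these times, at least $\lceil m/2\rceil$ belong to one schedule. Consequently
$$r_m\ge\lceil m/2\rceil\tau-\rho\tau\ge\frac{m(1-\rho)\tau}2,\qquad |b_m|\le\frac{2\bar c}{|c_k|}\,\frac{r_m+\rho\tau}{\rho\tau}\le\frac{8r_m}{\rho\tau}.$$

Measure time in units of $(1-\rho)\tau/2$. Lemma 4 applies with $\Gamma=4/\rho$ and $L\ge(1-\rho)R/2\ge(R-1)/2$. Since $e^L/L^4$ increases for $L\ge4$, it gives $\rho\le CR^4e^{-R/2}$. For large $R$ this is below $1/R$, so $\rho=\delta/\tau$ and (17) follows. ∎

We next show that the exponent $1/2$ is optimal. The controller below creates a decaying oscillation and corrects each late update through both the sizes and the times of the following jumps. Let $H_e=\mu_2+\mu_4+\cdots$. Since the $\mu_n$ decrease, $H_e\le(H+\mu_2)/2$.

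**Proposition 2.** *Fix $\theta$, $\lambda$ and $\sigma$ with $p_n\ne0$ for all $n$, and let $H_1>H_e$. For all sufficiently large $\tau$, some event-triggered controller with dwell-time $\tau$ achieves $\sigma$ under latency $\delta=e^{-H_1\tau}$.*

*Proof.* Increase $\sigma$ slightly as in Proposition 1, keeping $H_e<H_1$. The $\mu_n$ are distinct. With $v(t)=(e^{-\mu_nt})_{n\le N}$, conditions (4) read
$$\sum_jc_jv(t_j)=y,\qquad |y|\le K\|u_0\| .\tag{18}$$
If $u_0=0$, take $U=0$. Otherwise let $T=\tau+1$, and for $a>0$ define
$$\sum_jA_j\zeta^j=\frac a{1+\zeta}\prod_n\big(1-e^{\mu_nT}\zeta\big).$$
The sequence $|A_j|$ is positive, nondecreasing and eventually constant, and $\sum A_jv(jT)=0$.

A *plan* is a solution of (18) of the form $c_j=A_j(1+\alpha_j)$, $t_j=jT+\eta_j$. The vectors $v(0),\dots,v((N-1)T)$ form a basis. So, if $a$ is a large enough multiple of $\|u_0\|$, there is an initial plan with $\eta_j=0$ and $|\alpha_j|\le1/4$ for all $j$.

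The controller requests update $k$ at its planned time. When the update occurs, it revises the plan by increasing $\eta_k$ continuously to the observed value. Along this path it maintains (18) by varying the first $N$ of the parameters
$$\alpha_k,\ \alpha_{k+1},\ \eta_{k+1},\ \alpha_{k+2},\ \eta_{k+2},\ \dots$$
It then applies the revised jump $c_k$.

We bound the speed of these parameters while all $|\alpha_j|,|\eta_j|\le1/2$. Divide the $n$-th equation by $A_ke^{-\mu_nkT}$. Its derivative with respect to $\eta_k$ is then bounded independently of $k$ and $T$. Put $i(m)=\lfloor m/2\rfloor$. The derivative with respect to the $m$-th parameter is a scalar of modulus at least $1/2$ times the column with entries
$$e^{-\mu_n(i(m)T+\eta_{k+i(m)})},$$
each multiplied by $\mu_n$ if that parameter is a time.

Let $h_i=\mu_2+\mu_4+\dots+\mu_{2i}$, with $h_0=0$. The sequence $h_i-i\mu_n$ has increments $\mu_{2i}-\mu_n$. It therefore attains its maximum $d_n\ge0$ at $i=i(n)$ and is strictly smaller for $i>i(n)$.

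Multiply column $m$ by $e^{h_{i(m)}T}$ and row $n$ by $e^{-d_nT}$. The resulting matrix is bounded, and its entries with $i(m)>i(n)$ tend to zero as $T\to\infty$. Each diagonal block, on which $i(m)=i(n)$, is either a scalar $e^{-\mu_n\eta}$ or a $2\times2$ matrix with rows $e^{-\mu_n\eta}(1,\mu_n)$, where $|\eta|\le1/2$. These blocks are uniformly invertible, and so is the whole matrix for sufficiently large $T$.

By the implicit function theorem, the path exists and the parameters move at speed at most $Ke^{H_eT}$, with $K$ independent of $k$ and $T$. Each parameter is revised at most $N$ times. Its total change is thus at most $NK\delta e^{H_eT}+\delta$, which is below $1/4$ for sufficiently large $\tau$.

So the bounds $|\alpha_j|,|\eta_j|\le1/2$ persist. Every request comes at least $T-1=\tau$ after the previous update, and $|c_j|\le\frac32\sup_i|A_i|$. The plans converge termwise to the realized sequence, which satisfies (18) by dominated convergence. Lemma 1(ii) concludes the proof. ∎

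### 3.4 Optimal periods, dwell-times and decay rates

Comparison of the sum defining $H$ with an integral gives
$$H\sim\frac{2(\lambda+\sigma)^{3/2}}{3\pi\sqrt\theta}\tag{19}$$
as $(\lambda+\sigma)/\theta\to\infty$, provided that $\lambda\ge0$ or that the plant is fixed. In this limit $\mu_1/H\to0$ and $H_e/H\to1/2$. By Proposition 2, the exponent $1/2$ in (17) cannot be replaced by a larger number.

**Corollary 1.**

(i) *Let $\lambda\ge0$ and $\lambda+\sigma\ge5\pi^2\theta$. Let $T^*$ be the supremum of the periods $T$ for which $\sigma$ is achievable with jitter $\rho T$. Let $\tau^*$ be the supremum of the dwell-times $\tau$ for which it is achievable with latency $\rho\tau$. As $\rho\to0$, uniformly in $\theta$, $\lambda$ and $\sigma$,*
$$T^*\sim\frac{\ln(1/\rho)}H,\qquad (1-\rho)T^*\le\tau^*\le(2+o(1))\,T^* .$$
*The constant $2$ cannot be lowered.*

(ii) *Fix $\theta$ and $\lambda$, and let $\delta/T\to0$ with $\delta>0$ and $T$ bounded above. The supremum of the rates achievable with period $T$ and jitter $\delta$ is asymptotic to*
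$$\bar\sigma=\Big(\frac{3\pi\sqrt\theta}{2T}\,\ln\frac T\delta\Big)^{2/3}.$$
*Event-triggered controllers with dwell-time $T$ and latency $\delta$ achieve at most $(2^{2/3}+o(1))\,\bar\sigma$.*

*Proof.* (i) We have $\mu_1\le\lambda+\sigma\le5(p_2+\sigma)\le5H$. Hence (7) and Theorem 1 give
$$\ln(T/\delta^*)=HT+O(\ln HT)\tag{20}$$
for large $HT$, with an absolute constant. This gives the asymptotics of $T^*$.

A periodic controller with jitter $\rho T$ defines an event-triggered one with requests at $jT$ and dwell-time $(1-\rho)T$. This gives the lower bound on $\tau^*$. The upper bound follows from Theorem 2.

For fixed parameters with all $p_n\ne0$, Proposition 2 gives $\liminf_{\rho\to0}\tau^*/T^*\ge H/H_e$. This ratio tends to $2$ as $(\lambda+\sigma)/\theta\to\infty$.

(ii) Note that $\bar\sigma\to\infty$. For $\sigma=\kappa\bar\sigma$ with fixed $\kappa>0$, (19) gives $HT=(\kappa^{3/2}+o(1))\ln(T/\delta)$. Eventually $\mu_1\le H$, so (20) applies. Thus $\sigma$ is eventually achievable if $\kappa<1$, and eventually not if $\kappa>1$. Theorem 2 excludes $\kappa>2^{2/3}$ for event-triggered controllers. ∎

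**Remark 2.** In part (ii), $N$ tends to infinity even for the pure heat equation. The conclusion relies on the constants in Theorems 1 and 2 being independent of $N$.

## 4. Examples

*The plant of [9].* Take $\theta=1$, $\lambda=\pi^2$ and $\sigma=\pi^2+1$, which is the decay rate of the target system used there. Then $N=2$ and $\mu_1=\mu_2=\sigma$. With $\xi=e^{-\sigma T}$,
$$I=\xi^2+2\xi(1-\xi^2)\ln(1+1/\xi)+(1-\xi)(1-\xi^2)/\xi .$$
Hence $\delta^*\sim Te^{-\sigma T}$ as $T\to\infty$. The simulations in [9] suggest a period near $T=0.02$, for which $Q<0.44$. By Proposition 1, a redesigned controller achieves $\sigma$ at this period with a jitter of $5\%$.

*A fixed number of modes.* Fix the plant and $\sigma$, with $N\ge2$ and $\mu_1>\mu_2$. The substitution $x=e^{-Ts}$ and dominated convergence give $I\sim(\mu_1-\mu_2)Te^{HT}$. Therefore
$$\delta^*\sim\frac{e^{-HT}}{\mu_1-\mu_2}\qquad(T\to\infty).$$
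For $\theta=1$, $\lambda=10\pi^2$ and $\sigma=0$, this is $e^{-7\pi^2T}/(3\pi^2)$.

*Many modes and fast sampling.* Let $\mu_1T\to0$ while $Q\to\infty$, which is possible only if $N\to\infty$. Then (9) and the bound on $w$ in (7) give $I\sim e^Q/(2Q)$, so
$$\delta^*\sim2TQe^{-Q}.$$
Each slow mode changes very little during one period, yet the tolerable jitter is exponentially small.

## 5. Conclusion

We have determined the jitter margin of the boundary-controlled reaction–diffusion equation over all causal zero-order-hold controllers, up to a relative error $O(1/(HT))$ that is uniform in the plant and the decay rate. For small relative timing errors and under the assumptions of Corollary 1(i), event-triggering can asymptotically at most double the best period, and this factor is optimal.

We have not evaluated $C_0$ and $C_1$ numerically, nor found the exact prefactor for event-triggered control, nor shown that the factor $2^{2/3}$ in Corollary 1(ii) is attained. The constructions assume an exact model and exact measurements. Output feedback and disturbances remain to be treated.
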